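# Branching Needs Linearly Many Bits of Precision, Even under Random Relative Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Basu showed that tiny errors in strong branching scores can enlarge a branch-and-bound tree exponentially. All scores are tied in their example, which leaves open whether precision matters once the data are randomly perturbed. We show that it does. As in their model, we use exact arithmetic, the product score with a positive floor, and branching on fractional variables only. We construct sparse mixed 0–1 programs of size $O(n)$ with bounded coefficients. Strong branching solves them in at most $12n+1$ nodes under every tie-breaking rule, even if every nonzero entry is changed arbitrarily by a small constant fraction. If the changes are uniformly random, every policy that works from $n/100$ significant bits of the data, or from scores with Gaussian noise of standard deviation $2^{-n/100}$, needs at least $2^n-1$ nodes with high probability. The policy may have unlimited computing power and see exact dual solutions, but it may not pass observations between branches. The number of bits is optimal up to a constant factor: on every instance of size $m$ perturbed in this way, $O(m)$ bits per entry reproduce the strong branching tree with high probability.

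## 1 Introduction

The size of a branch-and-bound (B&B) tree for a mixed-integer linear program (MILP) depends heavily on the choice of branching variables. Strong branching makes this choice by solving the linear programming (LP) relaxations of both children of every candidate. It tends to give small trees at a high cost per node, so many learning methods replace it by a cheaper approximation; see, for example, [10].

### 1.1 Accuracy and tree size

Cheng and Basu [4] proved that such approximations can be unstable. In their Theorem 4.1, strong branching uses at most $2n+1$ nodes, while a scoring function within any prescribed $\varepsilon>0$ of it uses at least $2^{n+1}-1$.

All strong branching scores in that example are equal. The small tree comes from breaking ties by index, and a fixed variable order reproduces it with no numerical information. Thus the example shows that a chosen error can hurt, but it does not show that accuracy is needed. Moreover, the instances met in learning have random data, and randomness is expected to remove near ties. This suggests the following question.

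*On a randomly perturbed instance, how precise must a policy's information be for it to compete with strong branching?*

A logarithmic number of bits is a natural guess. A small tree involves polynomially many comparisons, and a fixed comparison of random quantities is rarely very close. However, the comparisons that strong branching makes depend on the random data. We show that it can steer itself toward exponentially close comparisons, and that every good policy has to resolve them.

### 1.2 Our contributions

We give one instance $I_n$ for each $n$, and allow each nonzero entry of its constraints and objective to vary by a small constant fraction. We call the resulting set of instances a *box*. Table 1 compares our results with those of [4].

**Table 1.** Branching instability when only fractional variables are candidates.

| | Cheng and Basu [4] | This paper |
|---|---|---|
| Instances | One for each $n$ | A box of constant relative radius |
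| Small strong branching tree | Ties broken by index | Any tie-breaking (Theorem 3.1) |
| Harmful score error | Arbitrarily small, with all scores tied | $2^{-\Omega(n)}$, throughout the box (Proposition 3.2) |
| Harmful deviations | $k$ give a factor $2^{\Omega(k)}$ | One gives $2^{\Omega(n)}$ (Proposition 3.2) |
| Policies that fail | Specially constructed ones | All $\lfloor n/100\rfloor$-limited ones, on most of the box (Theorem 4.2) |

Our main result is the *lower bound* in Theorem 4.2. It restricts only the information available to the policy (Definition 4.1), so it applies whether the policy is trained on expert scores or directly on tree size. The difficulty lies in the digits of one right-hand side entry. Yet every finite node LP value is $O(1)$-Lipschitz in that entry, and the optimal binary solution is the same throughout the box.

Theorem 4.3 gives the *matching upper bound* on data precision. Together, the theorems show that $\Theta(m)$ bits per entry are necessary and sufficient to compete with strong branching on all smoothed instances of size $m$, for any sufficiently small constant perturbation.

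**Organization.** Section 1.3 reviews earlier work, and Section 2 fixes the model. Sections 3 and 4 state the results, which are proved in Section 5. Section 6 discusses their scope.

### 1.3 Related work

**Sensitivity of tree size.** The closest work is [4]. Balcan et al. [1] showed that a mixture of two scoring rules may give small trees only for weights in a very short interval. Balcan et al. [2] described the piecewise constant dependence of the tree on the parameters of a cut. Dey et al. [7] proved that branching only on fractional variables can be exponentially suboptimal, and Shah et al. [11] showed that tightening a relaxation can hide a useful variable by making it integral. We borrow this idea of useful variables that are not candidates.

**Smoothed analysis and precision.** Perturbations that preserve zeros and relative magnitudes were proposed by Spielman and Teng [12]. Beier and Vöcking [3] showed that logarithmically many bits of a smoothed objective typically determine the optimum of a binary program. Erickson et al. [9] obtained logarithmic input precision for algorithms whose tests have constant degree and involve a constant number of inputs. Our upper bound uses a root count in the spirit of [2, 9]. Dey et al. [6] gave a B&B lower bound that survives Gaussian noise. All trees are large in their example, whereas ours have small trees that strong branching finds.

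**Robust expansions.** An expansion in a base smaller than two can be computed to exponential accuracy with an imprecise comparator. This is the principle of the beta-encoders of Daubechies et al. [5]. Our construction makes strong branching act as such an encoder.

## 2 Preliminaries

### 2.1 Trees and Scores

We consider maximization problems with constraints $A\mathbf x\le\mathbf b$, objective $\mathbf c$, and variables that are either binary or continuous and free. The bounds $0$ and $1$ on binary variables are kept apart from $A$ and $\mathbf b$. The *size* of an instance is its number of variables plus its number of rows.

A *node* $N$ is a partial assignment of the binary variables, and $z(N)$ is its LP value. The *gain* $\Delta^{(b)}(N,j)$ is the decrease in LP value when variable $j$ is fixed to $b$. For a constant floor $\eta>0$, the strong branching score is

$$
\mathrm{Score}(N,j)=\max\{\Delta^{(0)}(N,j),\eta\}\cdot\max\{\Delta^{(1)}(N,j),\eta\}.
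$$

It is infinite if a child is infeasible. Strong branching selects a candidate of largest score.

**Standing assumptions.** As in [4], the candidates at a node are the binary variables that are fractional in its LP optimum. A node is pruned only if its LP is infeasible, its LP optimum is integral, or its LP value is at most the incumbent value. These tests use the true instance and exact arithmetic. Our bounds do not depend on node selection.

### 2.2 Relative Perturbations

The *box* $\mathcal B_\rho(I)$ consists of all instances obtained from $I$ by multiplying each nonzero entry of $A,\mathbf b,\mathbf c$ by its own factor in $[1-\rho,1+\rho]$. In a *$\rho$-smoothed copy* of $I$, these factors are independent and uniform.

## 3 Strong Branching on a Box of Instances

### 3.1 Small Trees with Small Margins

**Theorem 3.1 (Persistent near ties).** *Fix $\eta>0$. There are an absolute constant $\rho_0>0$ and instances $I_n$ of size $O(n)$, with at most five nonzeros per row and entries from a finite set independent of $n$, such that every $I\in\mathcal B_{\rho_0}(I_n)$ has the following properties under the standing assumptions.*

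1. *Strong branching uses at most $12n+1$ nodes under every tie-breaking rule.*
2. *For each $i<n$, its tree contains a node where the two largest scores lie in $[9\eta^2,11\eta^2]$ and differ by $O(0.91^i)\,\eta^2$.*
3. *The binary part of the optimal solution is unique and does not depend on $I$.*

The instance contains a residual $r$ that depends on one right-hand side entry $-\theta$. At step $i$, strong branching chooses between two variables. One lowers $r$ by a geometrically shrinking amount, and the other raises it by about the same amount. The score comparison drives $r$ toward zero.

The instance also contains $n$ variables $a_j$ on which it is efficient to branch. They become fractional together only when all $n$ steps have been taken and $r$ lies in an exponentially short window. Outside this window, making each $a_j$ a candidate requires a branching that doubles the tree. The construction is in Section 5.1 and the proof is in Section 5.2.

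### 3.2 Sensitivity throughout the Box

**Proposition 3.2 (Small errors and single deviations).** *For all large $n$ and every $I\in\mathcal B_{\rho_0}(I_n)$, there is a policy of each of the following kinds whose tree has at least $2^{n+1}-1$ nodes:*

1. *a policy that maximizes a scoring function uniformly within $2^{-n/40}\eta^2$ of the strong branching score;*
2. *a policy that differs from strong branching at exactly one node.*

Item 2 strengthens [4, Theorem 4.4], which uses $\Omega(n)$ deviations to obtain a factor $2^{\Omega(n)}$. The proof is in Section 5.3.

## 4 The Precision Needed for Branching

### 4.1 A Lower Bound for All Limited Policies

**Definition 4.1 (Limited policy).** A *$k$-limited policy* on $\mathcal B_\rho(I_n)$ is a randomized branching rule with unlimited computing power. It knows every entry except $\theta$ exactly, and it receives the following information.

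1. At the root, it receives an arbitrary $k$-bit function of the instance, called the *summary*.
2. At each node, it receives the exact values of the binary variables in the LP optimum and the exact set of optimal dual solutions.
3. At each node, it may adaptively take up to $2^k$ *readings*. A reading returns $\theta$, the LP value of any node, or the score of any current candidate, plus fresh Gaussian noise of standard deviation $2^{-k}$. Infinite values are returned exactly.

The decision at a node may depend only on the known entries, random bits, and information received at that node and its ancestors.

This class contains strong branching with noisy scores, and lookahead rules with noisy LP values. It contains every rule computed from the node, its candidates, and the data rounded to $k$ significant bits. Such a rule may even compute optimal subtree sizes for the rounded instance. The summary also permits an instance-by-instance choice among $2^k$ policies.

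**Theorem 4.2 (Linear precision is necessary).** *Fix $\eta>0$ and $\rho\in(0,\rho_0]$, and let $n$ be large. Under the standing assumptions, every $\lfloor n/100\rfloor$-limited policy builds at least $2^n-1$ nodes on a $\rho$-smoothed copy of $I_n$, with probability at least $1-2^{-n/200}$. The same holds if only $\theta$ is random and the other entries are fixed arbitrarily in the box.*

The proof is in Section 5.3.

### 4.2 A Matching Upper Bound

**Theorem 4.3 (Linear precision is sufficient).** *There is an absolute constant $C$ with the following property. Let $I$ be a $\rho$-smoothed copy of any instance of size $m$, where $0<\rho\le1/2$. Let $\widehat I$ be obtained by rounding each entry to $k$ significant bits. With probability at least $1-2^{Cm-k}/\rho$, the two instances have the same nodes of finite LP value, and at each such node they rank the scores identically, including ties.*

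On this event, scoring the candidates with $\widehat I$ reproduces the strong branching tree of $I$ under the same tie-breaking rule. Hence $O(m+\log(1/(\rho\delta)))$ bits suffice with probability $1-\delta$. The proof is in Section 5.4.

## 5 Proofs of the Main Results

### 5.1 Setup and the Instance Family

We take $\eta=10^6$. For another floor, multiply the objective by $\eta/10^6$. This preserves all strong branching decisions and rescales the quantities being read by constants.

**Definition 5.1 (The instance family).** The binary variables of $I_n$ are $y$ and $p_i,q_i,a_i,x_i$ for $i\in[n]$. The continuous variables are $r,h,g$ and $d_i,u_i,t_i,e_i,s_i,v_i$ for $i\in[n]$. We use the constants

$$
d_0=t_0=v_{n+1}=0,\qquad d_{n+1}=1,\qquad e_0=10,\qquad u_{n+1}=20,\qquad \theta=20.
$$

The constraints are as follows. A minimum stands for one row per argument, and $i\in[n]$ unless stated otherwise.

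$$
\begin{aligned}
&p_i,\ q_i\le\min\{\tfrac12+2y,\ \tfrac52-2y\}, &&\text{(C1)}\\
&d_i\le\min\{1,\ 4p_i+2d_{i-1},\ 4q_i+2d_{i-1}\}, &&\text{(C2)}\\
&u_i\le0.9u_{i+1}+6p_i+2q_i-2d_i,\qquad r\le u_1-\theta, &&\text{(C3)}\\
&t_i\le\min\{400p_i,\ 400q_i+r,\ 400(p_i+q_i)-100\}, &&\text{(C4)}\\
&h\le t_i+1000(1+d_i-d_{i+1})\qquad(0\le i\le n), &&\text{(C5)}\\
&e_i\le0.95e_{i-1},\qquad g\le\min\{\tfrac18,\ e_n+r+100d_n,\ e_n-r+100d_n\}, &&\text{(C6)}\\
&a_i\ge g-d_n, &&\text{(C7)}\\
&x_i\ge\tfrac14-a_i,\qquad x_i\le\tfrac34+a_i, &&\text{(C8)}\\
&s_i\le\min\{0,\ 1-2a_i\},\qquad v_i\le\tfrac12(v_{i+1}-2a_i-x_i). &&\text{(C9)}
\end{aligned}
$$

The objective is to maximize

$$
10^7\sum_{i=1}^n(d_i+s_i)-10^6y+16h+8r+4g+v_1 .
$$

Fix an instance in $\mathcal B_\rho(I_n)$, so that $\theta\in J:=[20(1-\rho),20(1+\rho)]$. Divide each row by the coefficient of its left-hand variable. Every nonzero coefficient is then its displayed value times $1+O(\rho)$, and zeros remain zero.

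**All formulas below are read with these perturbed coefficients.** We write $X\approx Y$ for $|X-Y|=O(\rho)$. The constants in $O(\rho)$ are absolute, and $\rho_0$ is chosen small enough for the finitely many numerical inequalities that we use.

**Lemma 5.2 (Repair).** *Suppose a point satisfies (C3)–(C9). Change $\theta$ and each coordinate of $p,q,d$ by at most $\delta$. Then these rows can be restored by lowering $u,r,t,h,g$, which costs at most $10^5\delta$ in the objective.*

*Proof.* Lower each $u_i$ by $110\delta$, $r$ by $120\delta$, each $t_i$ by $900\delta$, $h$ by $3000\delta$, and $g$ by $250\delta$. Rows (C3)–(C7) hold because

$$
0.9\cdot110+10<110,\quad 111<120,\quad \max\{520,800\}<900,\quad 2900<3000,\quad 220<250.
$$

Rows (C8) and (C9) are unaffected. The cost is at most $(1+\rho)(48000+960+1000)\delta$. ∎

Call a node *regular* if $y$ is unfixed, no $p_i$ or $q_i$ is fixed to $1$, and no $a_i$ is fixed to $0$. Its *level* is the largest $\ell\in\{0,\dots,n\}$ such that at least one of $p_i,q_i$ is fixed for every $i\le\ell$. An index $j$ is *untouched* if neither $a_j$ nor $x_j$ is fixed. Let $\bar e$ be the largest feasible value of $e_n$.

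**Lemma 5.3 (LP optima).** *At a regular node of level $\ell$, the LP has an optimum, and every optimum satisfies the following.*

1. *We have $y=0$, and each unfixed $p_i,q_i$ equals its upper bound $\approx\frac12$. Also $d_i=0$ for $i\le\ell$, while $d_i$ equals its constant upper bound $\approx1$ for $i>\ell$.*
2. *Rows (C3) are tight and $|r|\le41$. Row $\ell$ of (C5) is tight. For $\ell\ge1$, the value of $t_\ell$ is $0$, $r$, or $-100$ according as only $p_\ell$, only $q_\ell$, or both are fixed.*
3. *We have $g=\min\{\frac18,\ \bar e+r+100d_n,\ \bar e-r+100d_n\}$.*
4. *If $j$ is untouched, then $a_j=\max\{0,g-d_n\}$ and $x_j=\frac14-a_j$. If only $x_j$ is fixed, then $a_j\approx\frac14$ is determined by (C8). If only $a_j$ is fixed, then $x_j=0$. All $s_j,v_j$ equal their upper bounds.*

*Proof.* Let $\bar p,\bar q,\bar d$ be the values in item 1. With $y=0$ they satisfy (C1) and (C2). For $i=\ell+1$ this uses $4\bar p_i\approx4\bar q_i\approx2$, and for larger $i$ it uses $2\bar d_{i-1}\approx2$. By induction on $i$, every feasible point has $d\le\bar d$.

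Take any feasible point. Raise the coordinates of $p,q$ that are below $\bar p,\bar q$ to those values, which preserves (C3)–(C9). Then replace $(y,p,q,d)$ by $(0,\bar p,\bar q,\bar d)$ and apply Lemma 5.2 with $\delta=\max\{3y,\|\bar d-d\|_\infty\}$. The objective increases by at least

$$
(1-\rho)\bigl(10^6y+10^7\|\bar d-d\|_1\bigr)-10^5\delta .
$$

This is positive unless $y=0$ and $d=\bar d$. We may therefore impose these values, and then $p\le\bar p$ and $q\le\bar q$.

For fixed $a$ and $x$, the variables $s,v$ are optimal exactly at their upper bounds. After substitution, index $j$ contributes

$$
10^7\min\{0,1-2a_j\}-\mu_j(2a_j+x_j),
$$

where $\mu_j=(\frac12+O(\rho))^j$, so $\sum_j\mu_j\le1+O(\rho)$. Since $g-d_n\le\frac18+O(\rho)$, the unique maximizer for a given $g$ is the one in item 4. The total of these contributions is nonincreasing in $g$ and decreases at rate at most $2$. The objective coefficient of $g$ is about $4$, so $g$ is as large as possible. This gives items 3 and 4.

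The combined optimal contribution of $g,s,v$ thus changes with $r$ at rate at most $5$. The largest feasible $h$ is nondecreasing in $r$, and the objective coefficient of $r$ is about $8$. Hence $r$ is as large as possible. This forces (C3) to be tight, with $p=\bar p$ and $q=\bar q$.

Up to $O(\rho)$, each term $6p_i+2q_i-2d_i$ lies in $[-2,4]$. The recursion (C3) is a contraction, so each $u_i$ lies in $[-20,40]$ up to $O(\rho)$, uniformly in $n$. Thus $|r|\le41$. The upper bound on each $t_i$ is then at least $-101$, and the bound on $t_\ell$ is the one stated. Finally, $1+d_i-d_{i+1}\approx0$ for $i=\ell$ and $\approx1$ otherwise. Therefore row $\ell$ of (C5) determines $h$. ∎

We record three consequences.

**(F1)** Feasibility of a node depends only on (C1) and (C8). Given values in $[0,1]$ for the binary variables that satisfy these rows, take $d=0$ and set the other variables at their upper bounds, lowering $g$ to $0$ if it is positive. This point has value at least $-O(n)$. The root has value $O(n)$, so all finite LP values are $O(n)$ in absolute value.

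**(F2)** By Lemma 5.2, every finite LP value is $O(1)$-Lipschitz in $\theta$. Together with (F1), this makes every finite score $O(n)$-Lipschitz in $\theta$.

**(F3)** By (C1) and (C8), every integer feasible point has $p=q=0$ and $a=\mathbf1$. Applying Lemma 5.3 to the node with these fixings gives $y=0$ and $x=0$ at the optimum. This proves item 3 of Theorem 3.1.

At level $n$ we have $d_n=0$, so $g>0$ exactly when $-\varepsilon_1<r<\varepsilon_2$. Here $\varepsilon_1,\varepsilon_2=(1+O(\rho))\bar e$ depend on neither the node nor $\theta$, and

$$
9\cdot0.94^{\,n-1}\le\varepsilon_1,\varepsilon_2\le11\cdot0.96^{\,n}.\tag{1}
$$

A regular node of level $n$ is *high* if $r>\varepsilon_2$, *low* if $r<-\varepsilon_1$, and *unlocked* otherwise. Every regular node that is not unlocked is *locked*, including those of level below $n$.

**Lemma 5.4 (Locked nodes).** *Let $N$ be regular.*

1. *If $j$ is untouched, then $N$ cannot be pruned. If $N$ is also locked, then $a_j$ is not a candidate.*
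2. *If $N$ is low, so are all its regular descendants.*
3. *Fix all entries except $\theta$. If $N$ has level below $n$, its optimal binary values and its set of optimal dual solutions are constant on the interior of $J$. If it has level $n$, they are constant on the interior values of $\theta$ for which it is high.*

*Proof.* For item 1, Lemma 5.3 shows that $x_j$ is fractional, and that $a_j=0$ if $N$ is locked. At every regular optimum, $d\ge0$ and $|16h+8r+4g+v_1|\le3000$. Each fixed $a_i$ contributes about $-10^7$ through $s_i$, and each unfixed one contributes $0$. The integer optimum has $d=0$ and pays all $n$ of these costs, while $N$ avoids at least one. So $z(N)$ exceeds the integer optimum.

For item 2, further regular fixings keep $d=0$ and can only lower $p,q$. They therefore cannot raise $r$.

For item 3, on each of the stated open intervals, Lemma 5.3 shows that the binary values are constant and $z(N)$ is affine in $\theta$. Dual feasibility does not depend on $\theta$. A dual solution that is optimal at one point gives an affine upper bound on $z(N)$ that is tight there. This bound must be tight on the whole interval, so the solution remains optimal. ∎

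### 5.2 Proof of Theorem 3.1

For $1\le i\le n+1$, let $N_i$ denote a node that fixes exactly one of $p_j,q_j$ to $0$ for each $j<i$, and fixes nothing else. Let $r_i$ be its residual. When (C3) is tight, let $w_i$ be the rate at which $r$ changes with $u_i$. Then

$$
w_1\approx1,\qquad w_{i+1}=(0.9+O(\rho))w_i .
$$

*Scores at $N_i$ for $i\le n$.* The candidates are the unfixed $p_j,q_j$ and all the $x_j$. Their gains are as follows.

- Fixing a $p_j$ or $q_j$ to $1$ costs less than $\eta$, since it suffices to raise $y$ to $0.3$.
- Fixing $x_j$ to either value costs less than $\eta$, since it suffices to set $a_j=0.3$ and update $v$.
- Fixing $p_j$ or $q_j$ to $0$ with $j\ne i$ leaves the level unchanged. By Lemma 5.2 it costs less than $\eta$.
- Fixing $p_i$ or $q_i$ to $0$ lowers $d_i$ from $\approx1$ to $0$. By Lemma 5.2, applied in both directions, the gain lies between $9\eta$ and $11\eta$.

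Thus $p_i$ and $q_i$ have score $\eta\Delta^{(0)}\in[9\eta^2,11\eta^2]$, and all other candidates have score $\eta^2$. Strong branching selects whichever of $p_i,q_i$ has the smaller LP value in its $0$-child.

*The residual contracts.* By (C3), the two $0$-children have residuals

$$
r^p=r_i-(1+O(\rho))w_i,\qquad r^q=r_i+(1+O(\rho))w_i .
$$

Let $i<n$. Both children have level $i$, so they have the same $d,g,s,v$ and the same tight row of (C5). In that row, $t_i$ is $0$ in one child and $(1+O(\rho))r^q$ in the other. The common terms cancel exactly, and the LP values satisfy

$$
z^q-z^p=(8+O(\rho))(r^q-r^p)+(16+O(\rho))r^q.\tag{2}
$$

We claim that $|r_i|\le5w_i$ along the strong branching run for all $i\le n$. At the root, $u_1\approx20$, so $r_1\approx0$. If the claim holds at $i<n$, then (2) becomes

$$
z^q-z^p=16\bigl(r_i+2w_i+O(\rho)w_i\bigr).
$$

Whatever the tie-breaking rule, $p_i$ is selected only if $r_i\ge-2.1w_i$, and $q_i$ only if $r_i\le-1.9w_i$. In both cases $|r_{i+1}|\le4.1w_i\le5w_{i+1}$. This proves the claim. It also gives $|z^q-z^p|=O(w_i)$, which proves item 2.

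After either choice at step $n$, we have $|r_{n+1}|\le7w_n\le8\cdot0.91^{\,n-1}$. By (1), $g>0$ at $N_{n+1}$, so every $a_j$ is fractional.

*The rest of the regular path.* Fixing an $a_j$ to $1$ leaves $r$ and $g$ unchanged and costs more than $9\eta$. The candidates $p_j,q_j,x_j$ have score $\eta^2$, by the first three estimates above. Hence strong branching branches on all the $a_j$, with the regular path following the $1$-children. Afterwards $x=0$, and the only candidates are the $n$ remaining variables among $p,q$. Once these are fixed to $0$, the LP optimum is integral. The regular path therefore has at most $3n$ branchings.

*The other children.* If a $p_j$ or $q_j$ is fixed to $1$, then (C1) makes $y$ fractional with two infeasible children. If an $a_j$ is fixed to $0$, then (C8) does the same for $x_j$. In either case, (F1) shows that every other candidate has two feasible children. Strong branching selects the unique candidate of infinite score, so the subtree has at most three nodes. The whole tree has at most $1+4\cdot3n$ nodes. ∎

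### 5.3 Proofs of the Lower Bounds

Fix a policy and $\omega\in\{0,1\}^n$. The *$\omega$-walk* starts at the root and follows the policy until no candidate remains, ignoring pruning by bound. It takes the $0$-child at each $p_j,q_j$, the $1$-child at each $a_j$, and the $\omega_j$-child at each $x_j$. Since $y$ is never a candidate, the walk visits at most $4n+1$ nodes, all regular.

Suppose the walk stays locked. By Lemma 5.4(1), it fixes $a_j$ only after $x_j$, and it cannot be pruned while some $x_j$ is unfixed. The tree then contains a node that fixes $x=\omega$. Distinct vectors $\omega$ give incomparable nodes, so

$$
\text{number of leaves}\ \ge\ \bigl|\{\omega:\text{the }\omega\text{-walk stays locked}\}\bigr|.\tag{3}
$$

The same argument applies to walks starting at a low node with all indices untouched. By Lemma 5.4(2), every policy builds at least $2^n$ leaves below such a node.

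**Proof of Proposition 3.2.** It suffices to reach a low node with all indices untouched.

For item 1, let $i_0=\lceil n/4\rceil$. Follow strong branching up to $N_{i_0}$, select $p_i$ at every step $i_0\le i<n$, and then follow strong branching again. During these steps $|r_i|=O(w_{i_0})$. By (2), the choices are produced by adding $O(w_{i_0})\eta^2$ to the score of $p_i$ at $N_i$. This amount is $O(0.91^{n/4})\eta^2\le2^{-n/40}\eta^2$ for large $n$. The final residual satisfies

$$
r_{n+1}\le5w_{i_0}-0.99\sum_{i=i_0}^{n-1}w_i+1.01w_n\le-3w_{i_0}.
$$

Since $w_{i_0}=\Omega(0.89^{n/4})$ and $0.89^{1/4}>0.97$, the node is low by (1).

For item 2, follow strong branching up to $N_{n+1}$ and then branch on the unfixed member of $\{p_1,q_1\}$. Its $0$-child has residual at most $7w_n-0.9$, so it is low for large $n$. Follow strong branching at all other nodes. ∎

**Proof of Theorem 4.2.** Put $k=\lfloor n/100\rfloor$ and fix all entries except $\theta$. First suppose that the summary is a constant. Fix $\omega$. We bound the probability that the $\omega$-walk reaches an unlocked node.

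Partition $J$ into equal cells of length $\gamma=\Theta(2^{-4k})$. Define a *simulated walk* in which the readings are computed at the midpoint of the cell containing $\theta$. The exact observations in item 2 of Definition 4.1 still use the true $\theta$.

By (F1), infinite readings are unchanged. By (F2), the mean of a finite reading changes by $O(n\gamma)$. Two Gaussians with standard deviation $2^{-k}$ and means $\delta$ apart have total variation distance at most $2^k\delta$. A walk takes $O(n2^k)$ readings. Coupling them one at a time, the real and simulated walks agree except with probability

$$
O(n^2\,2^{2k}\gamma)=O(n^2\,2^{-2k}).
$$

Now fix the cell, the random bits, and the noise of the simulated walk. It then depends on $\theta$ only through the exact observations. Call $\theta$ *successful* if it lies in the interior of the cell and its simulated walk reaches an unlocked node.

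For a successful $\theta$, Lemma 5.4(2) shows that every node before the first unlocked one is high or has level below $n$. By Lemma 5.4(3), the walks of two successful values therefore coincide until one of them reaches its first unlocked node. Consequently, the first unlocked nodes of all successful values lie on a single path.

This path has at most $4n+1$ nodes. At each of them, $r$ is affine in $\theta$ with slope $\approx-1$, so by (1) the node is unlocked on an interval of length $O(0.96^n)$. Since $\log_2(1/0.96)>0.058$, the successful fraction of the cell is

$$
O(n\,0.96^n/\gamma)=O(n\,2^{-1.8k}).
$$

Each real $\omega$-walk thus reaches an unlocked node with probability $O(n^22^{-1.8k})$. By Markov's inequality, the same order of probability bounds the event that more than half of the walks do so. Outside this event, (3) gives at least $2^{n-1}$ leaves, and hence at least $2^n-1$ nodes.

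Finally, take a union bound over the $2^k$ values of the summary. The probability of a smaller tree is $O(n^22^{-0.8k})$, which is at most $2^{-n/200}$ for large $n$. Averaging over the other entries gives the statement for a smoothed copy. ∎

### 5.4 Proof of Theorem 4.3

The *profile* of an instance records whether each node LP is infeasible, unbounded, or has finite value. At finite nodes it also records the ranking of all unfixed binary variables by score. Fix all entries except one, denoted $\tau$. We claim that the profile is constant between $2^{O(m)}$ breakpoints in $\tau$.

Write a node LP as $\max\{\mathbf c^\top\mathbf x:M\mathbf x\le\mathbf f\}$, including bounds and fixings as rows. The matrix

$$
\begin{pmatrix}M&\mathbf f\\ \mathbf c^\top&0\end{pmatrix}
$$

has $O(m)$ rows and columns and contains $\tau$ in one position. It has $2^{O(m)}$ minors, each affine in $\tau$. Take as breakpoints the roots of all minors that are not identically zero, over all of the at most $3^m$ nodes.

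By Cramer's rule, the signs of these minors determine the bases and their primal and dual feasibility. Between consecutive breakpoints, each node therefore has a constant status. If its value is finite, it has a fixed optimal basis, and the value is a ratio of two affine functions of $\tau$.

On each such interval, the finite gains are rational functions of bounded degree. Subdivide at the isolated points where a gain equals $\eta$. The finite scores are then rational functions of bounded degree. Subdivide again at the isolated points where two scores at a node are equal. Each step adds $2^{O(m)}$ points per interval, which proves the claim.

Now round the nonzero entries one at a time. When an entry $\tau$ with nominal value $\tau_0$ is rounded, all other entries, rounded or not, are independent of it. The entry is uniform on an interval of length $2\rho|\tau_0|$, and rounding moves it by at most $2^{1-k}|\tau_0|$. The profile can change only if $\tau$ is within this distance of a breakpoint, which has probability at most $2^{O(m)-k}/\rho$. Summing over the $O(m^2)$ entries proves the theorem. ∎

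## 6 Conclusion and Discussion

The branching instability found in [4] does not depend on exact ties. It occurs throughout a box of instances, and on most of that box every limited policy is exponentially worse than strong branching. This bears on the remedies proposed in [4]. The expert's score margins are exponentially small on the entire distribution. Training directly on tree size does not help either, as long as the policy's inputs remain limited as in Definition 4.1.

The construction is artificial, and it uses several features of the model:

- Zero entries stay zero, which gives the exact cancellation in (2).
- The positive floor in the score is active for one child of each decisive candidate.
- Only fractional variables are candidates, and fractionality is tested exactly. A rule allowed to branch on the integral $a_j$ solves these instances in $O(n)$ nodes.
- The policy has no restarts or memory across branches, and the solver performs no presolve.

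We do not know whether superlogarithmic precision can be necessary when zero entries are perturbed as well, or on natural problem classes such as those with random data studied in [8].
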